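# On the bounded variation of e-monotone operators and a one-sided Korn inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotone operator on $\mathbb R^n$ has locally bounded variation in the interior of its domain. We determine, in the Lebesgue and Zygmund scales, how large an error of monotonicity this property tolerates. Let $n\ge2$, let $T$ be $e$-monotone with nonempty values on an open set, and let $e$ be locally integrable with a second order density $g$ on the diagonal. If $g$ is locally in $L\log^\theta L$ with $\theta>2$, then $T$ has locally bounded variation. If $g\in L^p_{\rm loc}$ with $1<p<\infty$, then the curl of $T$ is in $L^q_{\rm loc}$ for $q<2p/(p+1)$. Both statements fail at the endpoints, even for continuous maximal $e$-monotone operators. The proof rests on a Korn inequality which bounds the $L^1$ norm of the gradient of a field supported in a fixed ball by the $L^p$ norm of the negative part of its symmetric gradient.

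**Key words:** e-monotonicity, bounded variation, Korn inequality, optimal transport

**MSC:** 47H05 (26B30, 35A23, 49Q22)

## 1 Introduction and Preliminaries

Throughout, $\Omega$ is an open subset of $\mathbb R^n$ with $n\ge2$, and $\langle\cdot,\cdot\rangle$ is the scalar product. We write $|\cdot|$ for the Euclidean norm of a vector or matrix and for the Lebesgue measure of a set.

An *error bifunction* is a symmetric function $e:\mathbb R^n\times\mathbb R^n\to[0,\infty)$. Following [3], an operator $T:\mathbb R^n\to2^{\mathbb R^n}$, with domain $D(T)$, is *$e$-monotone* if

$$\langle x^*-y^*,x-y\rangle\ge-e(x,y)\qquad\text{whenever }x^*\in T(x),\ y^*\in T(y).\tag{1}$$

Alizadeh, Bianchi and Pini [3] ask how little must be assumed of $e$ for the properties of monotone operators to survive. They show, for instance, that local boundedness survives when $e$ is locally bounded.

In finite dimension, monotone operators have a much finer property: they have locally bounded variation in the interior of their domain (Alberti and Ambrosio [2]). Here the size of $e$ near the diagonal is decisive. The error $|x-y|^{1+\alpha}$, $0<\alpha<1$, admits Hölder maps of unbounded variation, while the error $C|x-y|^2$ only says that $T+CI$ is monotone. We study errors which are quadratic on average, with an unbounded density $g$ (Definition 1).

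For a vector field $u$, set

$$Eu=\tfrac12(Du+Du^T),\qquad Wu=\tfrac12(Du-Du^T).$$

If $e$ has density $g$ and $\Omega\subseteq D(T)$, then $T$ agrees almost everywhere with a field $u$ such that

$$Eu\ge-gI,\tag{2}$$

meaning that $\langle Eu\,\xi,\xi\rangle+g$ is a nonnegative distribution for every unit vector $\xi$. Thus $Eu$ is a measure. This alone does not control $Wu$, since Korn's inequality is false in $L^1$ [19, 10]. The singular integral theory gives an integrable gradient when $Eu\in L\log L$ [9], but under (2) the positive part of $Eu$ may be a singular measure.

Our main result is that extra integrability is needed on one side only. For a symmetric matrix $S$, let $S_-=\max\{0,-\lambda_{\min}(S)\}$. We prove that smooth fields supported in a fixed ball satisfy

$$\|Du\|_{L^1}+\|Wu\|_{L^q}\le C\,\|(Eu)_-\|_{L^p},\qquad 1<p<\infty,\quad1\le q<\frac{2p}{p+1}.\tag{3}$$

The range of $q$ is optimal in every dimension. Near $p=1$, condition (2) with $g\in L\log^\theta L$ forces locally bounded variation if and only if $\theta>2$.

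For bounded $g$, bounded variation follows from [2]. Other criteria for a field of bounded deformation to have bounded variation are in [8, 11]. The norm estimates of [7, 14] concern cones which meet the wave cone of the differential constraint only at the origin. The positive semidefinite cone, which contains the matrices $\xi\otimes\xi$, is not of this kind. Sign conditions on partial derivatives of solutions to elliptic equations are studied in [20]. To our knowledge, (3) and the two thresholds are new.

As in Lipschitz truncation [1], we first discard a small set. On what remains, the field plus a multiple of the identity is monotone, and we estimate the Jacobian of Minty's map [17], in the spirit of [2]. The difficulty is that (2) controls $\langle u(x)-u(y),x-y\rangle$ only through $g$ on the segment $[x,y]$, and many segments may cross the same small set. We prevent this by optimal transport, using the cost of Ghoussoub and Moameni [12] and a density bound modelled on McCann's [16]. The counterexamples adapt the laminates of [10].

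Section 2 derives (2) from $e$-monotonicity, and Section 3 contains the transport argument. In Section 4 we prove (3) (Theorem 8) and the regularity of $e$-monotone operators (Theorem 10), together with a version up to the boundary of a Lipschitz domain. Section 5 proves optimality.

We write $B(x,r)$ for the open ball and $B_r=B(0,r)$. The mean of $f$ over $B(x,\rho)$ is $f_\rho(x)$, and $\mathcal Mf=\sup_\rho|f|_\rho$. For $\theta\ge0$, the function $\Phi_\theta(s)=s\log^\theta(2+s)$ is convex and doubling, and $f\in L\log^\theta L$ means that $\Phi_\theta(|f|)$ is integrable. The following classical facts will be used.

**(F1)** (Korn–Poincaré inequality; see [4].) Let $B$ be a ball of radius $r$, let $u\in L^1(B)$, and let $Eu$ be a finite measure. There is an affine map $R$ with $ER=0$ and $\int_B|u-R|\le C(n)\,r\,|Eu|(B)$.

**(F2)** (Kantorovich duality; see [21, Chapter 5].) Take two finite measures of equal mass on compact metric spaces, and a continuous function $c$ on the product. There are a coupling $\gamma$ and continuous functions $\phi,\psi$ such that $\phi(x)+\psi(y)\ge c(x,y)$, with equality on $\operatorname{supp}\gamma$.

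**(F3)** (Alexandrov's theorem; see [21, Chapter 14].) At almost every point, the gradient of a locally semiconvex function is differentiable relative to its domain. The derivative is symmetric and gives a second order Taylor expansion.

**(F4)** (Area formula; see [5, Section 5.5].) Let $Z\subseteq\mathbb R^n$ be Borel, and let $F:Z\to\mathbb R^n$ be injective and differentiable relative to $Z$. Then $\int_ZH(F)|\det DF|=\int_{F(Z)}H$ for Borel $H\ge0$.

## 2 Error densities and e-monotone operators

The size of an error near the diagonal will be measured as follows.

**Definition 1** *Let $e$ be an error bifunction which is Borel and locally integrable on $\Omega\times\Omega$. A nonnegative function $g\in L^1_{\rm loc}(\Omega)$ is a* density *for $e$ on $\Omega$ if*

$$\limsup_{t\downarrow0}\int\varphi(x)\frac{e(x,x+t\xi)}{t^2}\,dx\le\int\varphi g$$

*for every unit vector $\xi$ and every nonnegative $\varphi\in C_c^\infty(\Omega)$.*

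**Example 2** *Let $\sigma\ge0$ and $f$ be finite Borel functions, with $\sigma\in L^1_{\rm loc}$ and $f\in W^{1,1}_{\rm loc}$. The errors*

$$(\sigma(x)+\sigma(y))|x-y|^2\qquad\text{and}\qquad|f(x)-f(y)|\,|x-y|$$

*have densities $2\sigma$ and $|\nabla f|$. The least error of a $C^1$ field $u$, namely $\langle u(x)-u(y),y-x\rangle^+$, has density $(Eu)_-$.*

No measurability needs to be assumed of the operator.

**Lemma 3** *Let $e$ be Borel and locally integrable on $\Omega\times\Omega$. Suppose that $e(\cdot,\cdot+tz)/t\to0$ in $L^1_{\rm loc}(\Omega)$ as $t\downarrow0$, for every $z\in\mathbb R^n$. If $T$ is $e$-monotone and $\Omega\subseteq D(T)$, there is $u\in L^1_{\rm loc}(\Omega;\mathbb R^n)$ with $T(x)=\{u(x)\}$ for almost every $x\in\Omega$.*

**Proof.** Fix $x_0\in\Omega$. For almost every $y\in\Omega$, the function $e(\cdot,y)$ is locally integrable. Choose such points $y_0,\dots,y_n$ with $x_0$ in the interior of their convex hull, and take $y_i^*\in T(y_i)$. By (1),

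$$\langle x^*,y_i-x\rangle\le\langle y_i^*,y_i-x\rangle+e(x,y_i),\qquad x^*\in T(x).$$

Hence, on a small ball $B$ around $x_0$, all values of $T$ are bounded by the integrable Borel function $m(x)=C(1+\sum_ie(x,y_i))$.

Fix a unit vector $\xi$. Let $\overline f(x)$ and $\underline f(x)$ be the supremum and infimum of $\langle x^*,\xi\rangle$ over $T(x)$. Let $f$ be a Borel version of the essentially least measurable majorant of $\overline f$ on $B$. Then $|f|\le m$ almost everywhere. For $\eta>0$, put

$$Z=\{z:\ \tfrac12<|z|<1,\ \big|z/|z|-\xi\big|<\eta\}.$$

If $z\in Z$, $t>0$ and $y,y-tz\in B$, then (1) gives

$$\overline f(y-tz)\le\underline f(y)+\eta\big(m(y-tz)+m(y)\big)+2e(y,y-tz)/t.$$

For fixed $y$ and $t$, the right-hand side is measurable in $z$. Therefore $\overline f$ may be replaced by $f$ for almost every such $z$.

As $t\downarrow0$, the functions $f(y-tz)$, $m(y-tz)$ and $e(y,y-tz)/t$ converge locally in measure on $B\times Z$ to $f(y)$, $m(y)$ and $0$. Along a sequence they converge almost everywhere. Thus $f\le\underline f+2\eta m$ almost everywhere. Letting $\eta\downarrow0$, we get $\underline f=\overline f=f$ almost everywhere. It remains to let $\xi$ run through a basis. ■

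**Proposition 4** *Let $e$ have density $g$ on $\Omega$, and let $T$ be $e$-monotone with $\Omega\subseteq D(T)$. Then $T=\{u\}$ almost everywhere in $\Omega$, where $u$ is locally integrable and $Eu\ge-gI$.*

**Proof.** Lemma 3 applies. For a unit vector $\xi$, a test function $\varphi\ge0$ and small $t>0$,

$$\int\varphi(x)\frac{\langle u(x+t\xi)-u(x),\xi\rangle}{t}\,dx\ge-\int\varphi(x)\frac{e(x,x+t\xi)}{t^2}\,dx.$$

As $t\downarrow0$, this gives $-\int\langle u,\xi\rangle\,\partial_\xi\varphi\ge-\int\varphi g$. ■

The next estimate takes the place of local boundedness.

**Lemma 5** *Let $u$ and $g\ge0$ be integrable on $B_4$, with $Eu\ge-gI$. For almost every $x\in B_2$,*

$$|u(x)|\le C(n)\Big(\|u\|_{L^1(B_4)}+\int_{B_4}\frac{g(z)}{|z-x|^{n-1}}\,dz\Big).$$

*In particular, $u\in L^s(B_2)$ for $s<n/(n-1)$, and $\|u\|_{L^p(B_2)}\le C(\|u\|_{L^1(B_4)}+\|g\|_{L^p(B_4)})$ for $p\ge1$.*

**Proof.** For smooth $u$ and $g$,

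$$\langle u(x),y-x\rangle\le\langle u(y),y-x\rangle+|y-x|^2\int_0^1g(x+t(y-x))\,dt.$$

Choose a unit vector $\xi$ with $\langle u(x),\xi\rangle=|u(x)|$, and average over $y\in B(x+\xi/2,1/2)$. The left-hand side becomes $|u(x)|/2$. In polar coordinates centred at $x$, the mean of the last term is at most $C\int_{B(x,1)}g(z)|z-x|^{1-n}dz$. The general case follows by mollification, and the last assertions follow from Young's inequality. ■

## 3 Monotone restrictions and optimal transport

This section prepares the proof of the Korn inequality. All constants depend only on $n$, and $x_t=(1-t)x+ty$. The first lemma bounds the measure that must be discarded to join two sets on which a field is monotone.

**Lemma 6** *Let $\Psi:\mathbb R^n\to\mathbb R^n$ be smooth, and let $A,B$ be disjoint compact sets. Suppose that $\Psi$ is strictly monotone on each of them and that $E\Psi$ is positive definite on $A\cup B$. Let $H\ge0$ be a Borel function such that, for $(x,y)\in A\times B$,*

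$$\langle\Psi(x)-\Psi(y),x-y\rangle\le0\quad\Longrightarrow\quad\int_0^1H(x_t)\,dt\ge1.\tag{4}$$

*Then there are compact sets $A'\subseteq A$ and $B'\subseteq B$ such that $\Psi$ is monotone on $A'\cup B'$ and*

$$|A\setminus A'|+|B\setminus B'|\le2^{n+1}\int H.$$

**Proof.** We may assume that $A$ and $B$ are nonempty. Set

$$c(x,y)=-\langle\Psi(x)-\Psi(y),x-y\rangle.$$

Equip $A$ and $B$ with Lebesgue measure. Add an isolated point $*$ to each, with mass $|B|+1$ in $A\cup\{*\}$ and mass $|A|+1$ in $B\cup\{*\}$. Put $c=0$ when either argument is $*$, and take $\gamma,\phi,\psi$ from (F2).

Since $\gamma(\{(*,*)\})\ge1$, we may normalize so that $\phi(*)=\psi(*)=0$. Then $\phi,\psi\ge0$. Define

$$A'=A\cap\{\phi=0\},\qquad B'=B\cap\{\psi=0\},\qquad\Gamma=\operatorname{supp}\gamma\cap(A\times B).$$

We have $c\le0$ on $A'\times B'$, so $\Psi$ is monotone on $A'\cup B'$. A point with positive potential cannot be coupled with $*$. Hence $|A\setminus A'|$ and $|B\setminus B'|$ are both at most $\gamma(\Gamma)$. Moreover, $c\ge0$ on $\Gamma$. In view of (4), it is enough to prove

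$$\int_\Gamma H(x_t)\,d\gamma\le2^n\int H,\qquad0<t<1.\tag{5}$$

By symmetry, assume $t\le1/2$.

First, the map $(x,y)\mapsto x_t$ is injective on $\Gamma$. Indeed, two pairs in $\Gamma$ satisfy $c(x,y)+c(x',y')\ge c(x,y')+c(x',y)$, that is,

$$\langle\Psi(x)-\Psi(x'),y-y'\rangle+\langle\Psi(y)-\Psi(y'),x-x'\rangle\ge0.$$

If $(1-t)(x-x')=-t(y-y')$, this becomes

$$\frac{1-t}{t}\langle\Psi(x)-\Psi(x'),x-x'\rangle+\frac{t}{1-t}\langle\Psi(y)-\Psi(y'),y-y'\rangle\le0.$$

Strict monotonicity gives $x=x'$ and $y=y'$.

Next we bound the Jacobian of this map. The function

$$f(x)=\max_{y\in B}\,\big(c(x,y)-\psi(y)\big)$$

is locally semiconvex on $\mathbb R^n$. If $(x,y)\in\Gamma$, the maximum is attained at $y$, so $f-c(\cdot,y)$ has a minimum at $x$. Let $Z$ be a Borel set of full measure on which (F3) holds for $f$. For $(x,y)\in\Gamma$ with $x\in Z$,

$$\nabla f(x)=\nabla_xc(x,y),\qquad P:=D^2f(x)-D^2_{xx}c(x,y)\ge0,$$

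and $P$ is symmetric. The matrix

$$N:=D_y\nabla_xc(x,y)=D\Psi(x)^T+D\Psi(y)$$

has positive definite symmetric part on $A\times B$, so it is invertible.

By the inverse function theorem, finitely many open sets on which $(x,y)\mapsto(x,\nabla_xc(x,y))$ is a diffeomorphism cover $A\times B$. Partition $\Gamma\cap(Z\times B)$ into finitely many Borel sets, each contained in one of these. On each part, $y$ is a smooth function of $(x,\nabla f(x))$. Each part is therefore the graph of a map $Y_i$ on a Borel set $A_i$. This map is differentiable relative to $A_i$, with $DY_i=N^{-1}P$.

If $\mu$ is an eigenvalue of $N^{-1}P$ with eigenvector $z\in\mathbb C^n$, then

$$\mu=\frac{\bar z^TPz}{\bar z^TNz},\qquad\bar z^TPz\ge0,\qquad\operatorname{Re}(\bar z^TNz)>0.$$

Hence $\operatorname{Re}\mu\ge0$. The maps $F_i=(1-t)I+tY_i$ thus satisfy $|\det DF_i|\ge(1-t)^n\ge2^{-n}$. By the injectivity proved above, they are injective and have disjoint images. The first marginal of $\gamma|_\Gamma$ is at most Lebesgue measure, so (F4) gives

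$$\int_\Gamma H(x_t)\,d\gamma\le\sum_i\int_{A_i}H(F_i(x))\,dx\le2^n\sum_i\int_{F_i(A_i)}H\le2^n\int H.$$

This is (5). ■

For $u\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ we have $|Eu|\le\operatorname{div}u+2n(Eu)_-$ and $\int\operatorname{div}u=0$. Therefore

$$\int|Eu|\le2n\int(Eu)_-.\tag{6}$$

We now apply Lemma 6 at successive scales, arranging that each part of $(Eu)_-$ is used at only a few of them.

**Lemma 7** *There are constants $C$ and $C_1\ge2$ with the following property. Let $u\in C_c^\infty(\mathbb R^n;\mathbb R^n)$, $g=(Eu)_-$ and $0<\lambda\le a$. Every closed ball $V$ contains a compact set $G$ such that $g\le2\lambda$ on $G$, the map $u+C_1\lambda I$ is monotone on $G$, and*

$$|V\setminus G|\le C\Big(\frac1a\int g+\frac{\log(2a/\lambda)}{\lambda}\int_{\{g>\lambda\}}g\Big).\tag{7}$$

**Proof.** Put $\tau=\lambda^{-1}\int_{\{g>\lambda\}}g$. Let $\mathcal Q$ be the family of maximal half-open dyadic cubes on which the mean of $g$ exceeds $2\lambda$, and let $U$ be their union. These means are at most $2^{n+1}\lambda$, and $g\le2\lambda$ outside $U$. From $2\lambda|U|\le\int_Ug\le\lambda\tau+\lambda|U|$ we get

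$$|U|\le\tau,\qquad\int_Ug\le2\lambda\tau.$$

Writing $\ell(Q)$ for the side of $Q$, define the compact set

$$G_*=\{x\in V:\ \mathcal M(Eu)(x)\le a,\ \operatorname{dist}(x,Q)\ge\ell(Q)\text{ for all }Q\in\mathcal Q\}.$$

The maximal theorem and (6) give

$$|V\setminus G_*|\le\frac Ca\int g+3^n\tau.\tag{8}$$

Let $m=\lceil\log_2(2a/\lambda)\rceil$. Let $g^k$ be equal to $g$ on the cubes of $\mathcal Q$ of side $2^k$, and to zero elsewhere. For $j\in\mathbb Z$, set

$$\rho_j=2^{j-m},\qquad H_j=\frac1\lambda\Big(\sum_{k=j-m+1}^{j+2}g^k\Big)_{\rho_j}.$$

Each $g^k$ occurs for $m+2$ values of $j$, so

$$\sum_j\int H_j\le2(m+2)\tau.\tag{9}$$

We claim that, for some constant $C_0\ge2$,

$$\langle u(x)-u(y),x-y\rangle\ge-\lambda|x-y|^2\Big(C_0+\int_0^1H_j(x_t)\,dt\Big)\tag{10}$$

whenever $x,y\in G_*$ and $2^{j-1}\le|x-y|\le2^{j+2}$.

Write $\rho=\rho_j$. Means over balls reproduce affine maps, so (F1) gives $|u_r(x)-u_{r/2}(x)|\le Cra$ for all $r>0$. Summing over $r=\rho,\rho/2,\dots$, we find

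$$|u(x)-u_\rho(x)|\le C\rho a\le C\lambda|x-y|.$$

The same holds at $y$.

Now let $z\in[x,y]$. The ball $B(z,\rho)$ lies in $B(x,2^{j+3})$, so it meets no cube of $\mathcal Q$ of side at least $2^{j+3}$. The cubes of $\mathcal Q$ of side at most $\rho$ which meet it lie in $B(z,(1+\sqrt n)\rho)$. They contribute at most $C\lambda$ to $g_\rho(z)$, and so does the complement of $U$. Thus

$$g_\rho(z)\le C\lambda+\lambda H_j(z).$$

Integrating $E(u_\rho)\ge-g_\rho I$ along $[x,y]$ proves (10).

Since $g\le2\lambda$ on $G_*$, there is $j_0$ such that $g<3\lambda$ within distance $2^{j_0}$ of $G_*$. Choose a strictly increasing sequence $(\Lambda_j)_{j\ge j_0}$ in $[(C_0+1)\lambda,(C_0+2)\lambda]$, and put $\Psi_j=u+\Lambda_jI$. We construct decreasing compact sets $G_j$ such that

$$\langle\Psi_j(x)-\Psi_j(y),x-y\rangle>0\qquad\text{for }x,y\in G_j,\quad0<|x-y|<2^j.\tag{11}$$

We may start with $G_{j_0}=G_*$.

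Given $G_j$, take a grid of closed cubes of diameter $2^{j-2}$. Consider each pair $K,K'$ of them containing points of $G_j$ at a distance in $[2^j,2^{j+1})$. All distances between points of $K$ and $K'$ lie in $[2^{j-1},2^{j+2}]$. By (10), (11) and the bound $E\Psi_j\ge\lambda I$ on $G_*$, Lemma 6 applies to

$$\Psi_j,\qquad A=G_j\cap K,\qquad B=G_j\cap K',\qquad H=H_j\mathbf 1_{\operatorname{co}(K\cup K')}.$$

Remove all the resulting sets $A\setminus A'$ and $B\setminus B'$ from $G_j$, and let $G_{j+1}$ be the closure of what remains. By continuity, $\Psi_j$ is monotone on pairs of points of $G_{j+1}$ at distance less than $2^{j+1}$. Since $\Lambda_{j+1}>\Lambda_j$, property (11) holds for $j+1$. The sets $\operatorname{co}(K\cup K')$ have bounded overlap, so

$$|G_j\setminus G_{j+1}|\le C\int H_j.$$

Take $G=G_j$ with $2^j>\operatorname{diam}V$, and $C_1=C_0+2$. Then (7) follows from (8) and (9). ■

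## 4 A one-sided Korn inequality and bounded variation

The central estimate concerns the distribution function of $Wu$.

**Theorem 8** *Let $u\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ and $g=(Eu)_-$. For $0<\lambda\le t$,*

$$|\{|Wu|>t\}|\le C(n)\Big(\frac{\lambda}{t^2}\int g+\frac{\log(2t/\lambda)}{\lambda}\int_{\{g>\lambda\}}g\Big).\tag{12}$$

*If $u$ is supported in $B_2$, then moreover:*

*(i) for $1<p<\infty$ and $1\le q<2p/(p+1)$,*

$$\|Du\|_{L^1}+\|Wu\|_{L^q}\le C(n,p,q)\,\|g\|_{L^p};$$

*(ii) for $\theta>2$ and $0\le\kappa<\theta/2-1$,*

$$\int|Du|+\int\Phi_\kappa(|Wu|)\le C(n,\theta,\kappa)\Big(1+\int\Phi_\theta(g)\Big).$$

**Proof.** Put $\Lambda=2C_1\lambda$ and $F(x)=x+u(x)/\Lambda$. Choose a closed ball $V\supseteq\operatorname{supp}u$ so large that $F(V)\subseteq V$. Let $G$ be given by Lemma 7 with $a=t^2/\lambda$. Then $F$ is injective on $G$, and

$$EF\ge(1-g/\Lambda)I\ge\tfrac12I\qquad\text{on }G.$$

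At a point of $G$, take an orthonormal basis in which $EF=\operatorname{diag}(d_1,\dots,d_n)$, and write $A=Wu/\Lambda$. Expansion in the principal submatrices $A_J$ gives

$$\det DF=\sum_{J\subseteq\{1,\dots,n\}}\det(A_J)\prod_{i\notin J}d_i.$$

A real skew-symmetric matrix has nonnegative determinant. Keeping only the terms in which $J$ has zero or two elements, we obtain

$$\det DF\ge\prod_id_i+2^{1-n}|A|^2\ge1-\frac{ng}{\Lambda}+2^{1-n}\frac{|Wu|^2}{\Lambda^2}.$$

On the other hand, $\int_G\det DF=|F(G)|\le|V|$. Hence

$$\int_G|Wu|^2\le C\Big(\lambda^2|V\setminus G|+\lambda\int g\Big).$$

Since $\lambda\le t$, Chebyshev's inequality yields

$$|\{|Wu|>t\}|\le C|V\setminus G|+\frac{C\lambda}{t^2}\int g.$$

Together with (7), this proves (12).

In (i) and (ii), the symmetric part of $Du$ is controlled by (6), so we need only estimate $Wu$.

(i) If $g=0$, then $u=0$ by (6). Otherwise we may assume $\|g\|_{L^p}=1$. For $t\ge1$, take $\lambda=t^{2/(p+1)}$. Since $\int_{\{g>\lambda\}}g\le\lambda^{1-p}$, we get

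$$|\{|Wu|>t\}|\le C\,t^{-2p/(p+1)}\log(2t).$$

This is integrable against $t^{q-1}dt$ on $[1,\infty)$. For $t<1$, the measure is at most $|B_2|$.

(ii) Take $\lambda=t(\log t)^{-\theta/2}$. Choose $t_0\ge3$ so that $\sqrt t\le\lambda\le t$ for $t\ge t_0$. For these $t$ we have $\Phi_\kappa'(t)\le C(\log t)^\kappa$. Since $\kappa+\theta/2<\theta-1$, estimate (12) gives

$$\Phi_\kappa'(t)\,|\{|Wu|>t\}|\le\frac{C}{t(\log t)^{\theta/2-\kappa}}\int g+\frac{C(\log t)^{\theta-1}}{t}\int_{\{g^2>t\}}g.$$

Integrate over $[t_0,\infty)$. The first term contributes at most $C\int g$, because $\theta/2-\kappa>1$. By Fubini's theorem, the second contributes at most $C\int\Phi_\theta(g)$. The values $t<t_0$ contribute a constant. ■

We next remove the smoothness and support assumptions.

**Theorem 9** *Let $u\in L^1_{\rm loc}(\Omega;\mathbb R^n)$ satisfy $Eu\ge-gI$, where $g\ge0$.*

*(i) If $g\in L^p_{\rm loc}(\Omega)$ with $1<p<\infty$, then $u\in BV_{\rm loc}$, and $Wu\in L^q_{\rm loc}$ for $1\le q<2p/(p+1)$. If $B_4\subseteq\Omega$, then*

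$$\|Wu\|_{L^q(B_1)}\le C(n,p,q)\big(\|u\|_{L^1(B_4)}+\|g\|_{L^p(B_4)}\big).\tag{13}$$

*(ii) If $g$ is locally in $L\log^\theta L$ with $\theta>2$, then $u\in BV_{\rm loc}$. Moreover, $Wu$ is a function, locally in $L\log^\kappa L$ for $0\le\kappa<\theta/2-1$.*

**Proof.** By translation and scaling, we may work on $B_4$ and assume that the integrability hypotheses hold on the whole ball. It suffices to consider $q>1$ and $\kappa>0$. Let $\eta_\varepsilon$ be a standard mollifier. Take $\chi\in C_c^\infty(B_2;[0,1])$ equal to $1$ on $B_1$, and put $v^\varepsilon=\chi\,(u*\eta_\varepsilon)$. Then

$$(Ev^\varepsilon)_-\le\chi\,(g*\eta_\varepsilon)+|\nabla\chi|\,|u*\eta_\varepsilon|.$$

By Lemma 5 and Jensen's inequality, the right-hand side is bounded in $L^p$ in case (i), and in $L\log^\theta L$ in case (ii).

By Theorem 8, $Dv^\varepsilon$ is bounded in $L^1$, and $Wv^\varepsilon$ is bounded in $L^q$, respectively in $L\log^\kappa L$. Since $v^\varepsilon\to\chi u$ in $L^1$, we get $\chi u\in BV$. The functions $Wv^\varepsilon$ are uniformly integrable, so they converge weakly in $L^1$ to $W(\chi u)$. Their bounds pass to the limit by convexity. In case (i), the bound obtained is (13). ■

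Proposition 4 and Theorem 9 together give our regularity theorem.

**Theorem 10** *Let the error bifunction $e$ have density $g$ on $\Omega$, and let $T$ be $e$-monotone with $\Omega\subseteq D(T)$. Suppose that $g$ is locally in $L\log^\theta L$ for some $\theta>2$. Then $T=\{u\}$ almost everywhere in $\Omega$, with $u\in BV_{\rm loc}(\Omega;\mathbb R^n)$, and $Wu$ is locally in $L\log^\kappa L$ for $0\le\kappa<\theta/2-1$. If $g\in L^p_{\rm loc}(\Omega)$ with $1<p<\infty$, then $Wu\in L^q_{\rm loc}$ for $1\le q<2p/(p+1)$.*

For bounded variation alone, a bound on the mean size of $e$ is enough.

**Corollary 11** *Let $e$ be a Borel error bifunction and let $1<p<\infty$. Suppose that, for every compact $K\subset\Omega$,*

$$\|e(\cdot,\cdot+h)\|_{L^p(K)}=O(|h|^2)\qquad\text{as }h\to0.$$

*Then every $e$-monotone operator $T$ with $\Omega\subseteq D(T)$ agrees almost everywhere in $\Omega$ with a field in $BV_{\rm loc}(\Omega;\mathbb R^n)$.*

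**Proof.** On a small ball $B$, Lemma 3 gives $T=\{u\}$ almost everywhere. For each unit vector $\xi$, let $g_\xi$ be a weak cluster point of $e(\cdot,\cdot+t\xi)/t^2$ in $L^p(B)$ as $t\downarrow0$. The norms of these functions are bounded uniformly in $\xi$. As in Proposition 4, $\langle Eu\,\xi,\xi\rangle\ge-g_\xi$. By polarization, $Eu$ is a Radon measure.

On a smaller ball $B'$, the field $S=(Eu)*\eta_\varepsilon$ therefore satisfies

$$\int_{B'}|S|\le C,\qquad\int_{B'}\max\{0,-\langle S\xi,\xi\rangle\}^p\le C,$$

uniformly in $\xi$ and in small $\varepsilon$.

At a point where $S_->0$, let $\alpha$ be the angle between $\xi$ and a lowest eigenvector of $S$. Then $\langle S\xi,\xi\rangle\le-S_-+2|S|\sin^2\alpha$. Hence $\langle S\xi,\xi\rangle\le-S_-/2$ on a set of directions of measure at least $c(S_-/|S|)^d$, where $d=(n-1)/2$. Integration in $\xi$ gives

$$\int_{B'\cap\{S_->0\}}S_-^{p+d}\,|S|^{-d}\le C.$$

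By Hölder's inequality, $S_-$ is bounded in $L^s(B')$, where $s=(p+d)/(1+d)>1$. A weak cluster point $g$, as $\varepsilon\downarrow0$, satisfies $Eu\ge-gI$ on $B'$. Now apply Theorem 9. ■

Bounded variation also holds up to a Lipschitz boundary.

**Corollary 12** *Let $\Omega$ be a bounded connected Lipschitz domain and let $1<p<\infty$. Suppose that $u\in L^1(\Omega;\mathbb R^n)$, that $Eu$ is a finite measure, and that $Eu\ge-gI$ with $0\le g\in L^p(\Omega)$. Then $u\in BV(\Omega;\mathbb R^n)$, and there is a constant skew-symmetric matrix $A$ such that*

$$\|Wu-A\|_{L^1(\Omega)}\le C(\Omega,p)\big(|Eu|(\Omega)+\|g\|_{L^p(\Omega)}\big).$$

**Proof.** We use the Boman chain condition, which Lipschitz domains satisfy (see [15]). It provides balls $V_0,V_1,\dots$ covering $\Omega$ whose dilates $4V_i$ lie in $\Omega$ and have bounded overlap. Each $V_i$ is joined to $V_0$ by a finite chain of these balls. Consecutive balls of the chain share a fixed fraction of the measure of each, and $V_i\subseteq CV_k$ for every ball $V_k$ of the chain.

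Let $R_i$ be given by (F1) on $4V_i$, and put $A_i=DR_i$. Applying (13) to $u-R_i$ and rescaling, we obtain

$$\delta_i:=\int_{V_i}|Wu-A_i|\le C\big(|Eu|(4V_i)+|V_i|^{1-1/p}\|g\|_{L^p(4V_i)}\big).$$

By Hölder's inequality, $\sum_i\delta_i\le C(|Eu|(\Omega)+\|g\|_{L^p(\Omega)})$.

Comparing consecutive matrices on the intersection of their balls gives $|A_i-A_0|\le C\sum\delta_k/|V_k|$, where the sum runs over the chain of $V_i$. Hence

$$\sum_i|V_i|\,|A_i-A_0|\le C\sum_k\frac{\delta_k}{|V_k|}\sum_{V_i\subseteq CV_k}|V_i|\le C\sum_k\delta_k.$$

The assertion follows with $A=A_0$. ■

**Remark 13** *In the theory of masonry-like materials [6, 13], displacements are sought among fields of bounded deformation whose strain is the sum of a positive semidefinite measure and a square integrable elastic strain. These fields satisfy (2) with $g\in L^2$. On a bounded Lipschitz domain they therefore all have bounded variation, and their infinitesimal rotation $Wu$ is in $L^q_{\rm loc}$ for $q<4/3$.*

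## 5 Optimality of the exponents

Neither threshold can be reached, even under continuity and maximality. Recall that an $e$-monotone operator is maximal if it has no proper $e$-monotone extension.

A *laminate* is a probability measure on matrices obtained from a Dirac mass by finitely many splittings. Each splitting replaces an atom by two atoms with the same total mass and barycentre, located at matrices whose difference has rank one. We use the following standard fact (see [10, 18]). If $\nu$ is a laminate with barycentre $F_0$, there are fields $v_i\in C_c^\infty((0,1)^n;\mathbb R^n)$, converging uniformly to zero, such that

$$\int_{(0,1)^n}f(F_0+Dv_i)\longrightarrow\int f\,d\nu\qquad\text{for every continuous }f.\tag{14}$$

**Theorem 14** *Let $n\ge2$, and let $(\Phi,\Theta)$ be one of the following pairs:*

*(i) $\Phi(s)=s^p$ and $\Theta(s)=s^{2p/(p+1)}$, where $1<p<\infty$;*

*(ii) $\Phi=\Phi_\theta$ and $\Theta=\Phi_{\theta/2-1}$, where $\theta\ge2$.*

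*There is a continuous error bifunction $e$ with a density $g$ on $\mathbb R^n$ such that $\int\Phi(g)<\infty$, and a continuous maximal $e$-monotone map $u:\mathbb R^n\to\mathbb R^n$, smooth away from the origin, such that*

$$\int_{B_r\setminus\{0\}}\Theta(|Wu|)=\infty\qquad\text{for every }r>0.$$

*In particular, a density in $L\log^2L$ does not imply locally bounded variation.*

**Proof.** We identify $2\times2$ matrices with the upper left blocks of $n\times n$ matrices whose other entries vanish. Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Given a positive decreasing sequence $(\beta_k)$ with $\beta_0=1$, put

$$a_k=\frac{2^k}{\beta_k},\qquad s_k=\frac{2^k}{\sqrt{\beta_k}}.$$

Starting from $w_0=0$, choose $\varepsilon_k\in\{-1,1\}$ with $|w_k-\varepsilon_ks_k|\ge s_k$, and set $w_{k+1}=w_k+\varepsilon_ks_k$. Define

$$F_k=\operatorname{diag}(a_k,-2^k)+w_kJ,\qquad R_k=\operatorname{diag}(a_k,-2^k)+\varepsilon_ks_kJ.$$

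Since $s_k^2=2^ka_k$, the matrix $R_k$ has rank one.

Split $F_k$ equally into $F_k-R_k$ and $F_k+R_k$. The first matrix is skew-symmetric and has norm at least $s_k$. The second is $\operatorname{diag}(2a_k,-2^{k+1})+w_{k+1}J$. Split it, changing only its first entry, into

$$F_{k+1}\qquad\text{and}\qquad\operatorname{diag}(0,-2^{k+1})+w_{k+1}J,$$

in the proportions $\beta_{k+1}/\beta_k$ and $1-\beta_{k+1}/\beta_k$.

Starting from $F_0$, the mass which reaches $F_k$ is $2^{-k}\beta_k$. After $N$ rounds we have a laminate $\nu_N$ with barycentre $F_0=\operatorname{diag}(1,-1)$. Writing $F^{s}$ and $F^{a}$ for the symmetric and skew-symmetric parts of $F$, we have

$$\int\Phi((F^s)_-)\,d\nu_N=\sum_{k<N}(\beta_k-\beta_{k+1})\frac{\Phi(2^{k+1})}{2^{k+1}}+\beta_N\frac{\Phi(2^N)}{2^N},\tag{15}$$

$$\int\Theta(|F^a|)\,d\nu_N\ge\sum_{k<N}2^{-k-1}\beta_k\,\Theta(s_k).\tag{16}$$

In case (i), take $\beta_k=2^{-k(p-1)}(k+1)^{-2}$. Then (15) is bounded in $N$, while the $k$-th term of (16) is $\frac12(k+1)^{-2/(p+1)}$.

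In case (ii), take $\beta_k=c\,(k+2)^{-\theta}\log^{-2}(k+2)$, with $c$ chosen so that $\beta_0=1$. Since $\beta_k-\beta_{k+1}\le C\beta_k/(k+2)$, the quantity (15) is again bounded. The $k$-th term of (16) is at least a constant multiple of

$$\sqrt{\beta_k}\,(k+2)^{\theta/2-1}=\frac{\sqrt c}{(k+2)\log(k+2)}.$$

In both cases, (16) tends to infinity with $N$.

The matrix $F_0$ is symmetric, and $(F^s-F_0)_-\le(F^s)_-+1$. By (14), we can therefore choose $v_j\in C_c^\infty((0,1)^n;\mathbb R^n)$, $j\ge1$, with

$$|v_j|\le1,\qquad\int\Phi((Ev_j)_-)\le C,\qquad\int\Theta(|Wv_j|)\ge2^{jn}.$$

Let $\mathbf 1=(1,\dots,1)$, and define

$$u(x)=\sum_{j\ge1}2^{-j}v_j(2^jx-\mathbf 1).$$

The terms are supported in the disjoint cubes $(2^{-j},2^{1-j})^n$. Thus $u$ is continuous, and smooth away from the origin. The function $g=(Eu)_-$, defined away from the origin, has bounded support and satisfies $\int\Phi(g)\le C\sum_j2^{-jn}<\infty$. Each cube contributes at least $1$ to $\int\Theta(|Wu|)$.

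Let $e(x,y)=\langle u(x)-u(y),y-x\rangle^+$ be the least error of $u$ in the sense of [3]. It is continuous, and $u$ is $e$-monotone. For fixed $h$ and almost every $x$, the segment $[x,x+h]$ avoids the origin, so

$$e(x,x+h)\le|h|^2\int_0^1g(x+sh)\,ds.\tag{17}$$

Hence $g$ is a density for $e$.

Finally, suppose that $(x,x^*)$ satisfies (1) against every point of the graph of $u$. For every unit vector $\xi$ and $t>0$,

$$\langle x^*-u(x+t\xi),\xi\rangle\le\frac{e(x,x+t\xi)}{t}\le|u(x+t\xi)-u(x)|.$$

Letting $t\downarrow0$ gives $x^*=u(x)$. Thus $u$ is maximal $e$-monotone. ■

**Remark 15** *The fields $v_j$ show that (3) is false for $q=2p/(p+1)$. By (17), the example with $\theta=2$ shows that Corollary 11 is false for $p=1$. We do not claim that the logarithmic factor in (12) is necessary; it affects neither threshold.*

## References

[1] E. Acerbi and N. Fusco, *Semicontinuity problems in the calculus of variations*, Arch. Ration. Mech. Anal. **86** (1984), 125-145.

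[2] G. Alberti and L. Ambrosio, *A geometrical approach to monotone functions in $\mathbb R^n$*, Math. Z. **230** (1999), 259-316.

[3] M.H. Alizadeh, M. Bianchi and R. Pini, *On e-monotonicity and maximality of operators in Banach spaces*.

[4] L. Ambrosio, A. Coscia and G. Dal Maso, *Fine properties of functions with bounded deformation*, Arch. Ration. Mech. Anal. **139** (1997), 201-238.

[5] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures. Second Edition*, Birkhäuser (2008).

[6] G. Anzellotti, *A class of convex non-coercive functionals and masonry-like materials*, Ann. Inst. H. Poincaré Anal. Non Linéaire **2** (1985), 261-307.

[7] A. Arroyo-Rabasa, G. De Philippis, J. Hirsch, F. Rindler and A. Skorobogatova, *Higher integrability for measures satisfying a PDE constraint*, arXiv:2106.03077.

[8] M. Caroccia, *From $\mathrm{BV}^{\mathcal A}$ to $\mathrm{BV}$: an endpoint Korn estimate*, arXiv:2609.13103.

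[9] A. Cianchi, *Korn type inequalities in Orlicz spaces*, J. Funct. Anal. **267** (2014), 2313-2352.

[10] S. Conti, D. Faraco and F. Maggi, *A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions*, Arch. Ration. Mech. Anal. **175** (2005), 287-300.

[11] S. Conti, M. Focardi and F. Iurlano, *Which special functions of bounded deformation have bounded variation?*, arXiv:1502.07464.

[12] N. Ghoussoub and A. Moameni, *A self-dual polar factorization for vector fields*, Comm. Pure Appl. Math. **66** (2013), 905-933.

[13] M. Giaquinta and E. Giusti, *Researches on the equilibrium of masonry structures*, Arch. Ration. Mech. Anal. **88** (1985), 359-392.

[14] A. Guerra, B. Raiţă and M. Schrecker, *Compensation phenomena for concentration effects via nonlinear elliptic estimates*, arXiv:2112.10657.

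[15] T. Iwaniec and C.A. Nolder, *Hardy-Littlewood inequality for quasiregular mappings in certain domains in $\mathbb R^n$*, Ann. Acad. Sci. Fenn. Ser. A I Math. **10** (1985), 267-282.

[16] R.J. McCann, *A convexity principle for interacting gases*, Adv. Math. **128** (1997), 153-179.

[17] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341-346.

[18] S. Müller, *Variational models for microstructure and phase transitions*, in: Calculus of Variations and Geometric Evolution Problems, Lecture Notes in Math. **1713**, Springer (1999), 85-210.

[19] D. Ornstein, *A non-inequality for differential operators in the $L_1$ norm*, Arch. Ration. Mech. Anal. **11** (1962), 40-49.

[20] S. Schiffer, *Higher integrability of solutions to elliptic equations under additional sign constraints*, arXiv:2601.12100.

[21] C. Villani, *Optimal Transport: Old and New*, Springer (2009).
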